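# A Common World View Theorem for Order-Consistent Epistemic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic specifications have several competing semantics. These disagree about recursion through the modal operators, and under each of them a program may have no world view. In this paper we will show that every normal, order-consistent program, finite or infinite, has a world view accepted simultaneously by the five semantics G91, G11, K15, S16 and FAEEL. For a finite ground program, order-consistency says only that no cycle contains an odd number of negations. The program may rest on any consistent disjunctive program without modal operators. The condition is exact: every signed graph which is not order-consistent carries a normal program with no G91 world view. Among order-consistent graphs we also determine exactly those on which the five semantics coincide. The proofs develop Watson's method of splitting by multi-views. For finite ground programs in our class they yield a common world view after polynomially many calls to an answer set solver.

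## 1 Introduction

A logic program represents incomplete information by having several belief sets (Gelfond and Lifschitz 1991). Its rules, however, cannot speak about these sets collectively. Epistemic specifications (Gelfond 1991, 1994) add the operators $K$ and $M$ for this purpose. The meaning of such a program is given by collections of belief sets, called world views.

Two difficulties have accompanied the language. A program may have no world view, and there is no agreement on what a world view is. The original semantics, G91, was followed by G11 (Gelfond 2011), K15 (Kahl et al. 2015), S16 (Shen and Eiter 2016), FAEEL (Cabalar, Fandinno and Fariñas del Cerro 2019) and others. A survey is given by Fandinno, Faber and Gelfond (2022).

The known results on existence and agreement mostly avoid modal recursion. Watson (2000) proved a splitting set theorem for finite programs under G91 and deduced that safe, stratified programs have a unique world view. Cabalar, Fandinno and Fariñas del Cerro (2021) studied splittings in which the top refers to the bottom only through $K$ and $M$. Fandinno (2019) showed that the semantics which extend answer sets and respect such splittings agree on epistemically stratified programs. This does not apply to G11, K15 or S16. He also showed that G91 and FAEEL agree on epistemically tight programs. Costantini (2019) discusses how cycles affect S16 world views.

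For ordinary programs much more is known. Fages (1994) proved that every order-consistent normal program has an answer set (see also Dung 1992). Lifschitz and Turner (1994) derived this by splitting a program into signed parts (Kunen 1989; Turner 1994). For finite graphs the condition is necessary (Papadimitriou and Yannakakis 1997), while for infinite graphs it is not.

In this paper we will prove the following.

1. A normal order-consistent epistemic program, placed over any consistent objective base, has a world view common to all five semantics (Theorem 3).
2. A signed graph of any cardinality guarantees a G91 world view to all normal programs over it if and only if it is order-consistent (Theorem 4).
3. An order-consistent graph guarantees that the five semantics coincide on normal programs if and only if it has no *self-supporting walk* (Theorem 5).

We know of no earlier theorem which guarantees a world view common to these semantics in the presence of recursion through $K$ and $M$. Watson's form of splitting is needed here. The parts of an order-consistent program communicate through objective literals, so each part becomes a family of programs, one for each belief set below it, and the whole family must share one state of knowledge.

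Section 2 reviews the language and gives a criterion for acceptance by all five semantics. Section 3 treats splitting. Section 4 solves a single layer of a split program, and Section 5 contains the main theorems. Section 6 concerns computation, including programs with infinitely many infinite world views.

## 2 Epistemic Specifications

### 2.1 Syntax

A *program* is a set, of any cardinality, of ground rules

$$a_1\ \mathit{or}\ \dots\ \mathit{or}\ a_n \leftarrow G_1,\dots,G_m .$$

Here $n,m\ge 0$ are finite, the $a_i$ are atoms, and each $G_j$ has one of the seven forms below. We attach a *word* to each form and a *shadow* to each of the last four.

| literal | $p$ | $\mathit{not}\ p$ | $\mathit{not\ not}\ p$ | $Kp$ | $\neg Kp$ | $Mp$ | $\neg Mp$ |
|---|---|---|---|---|---|---|---|
| word | empty | $\neg$ | $\neg\neg$ | $K$ | $\neg K$ | $\neg K\neg$ | $K\neg$ |
| shadow | | | | $p$ | $\mathit{not}\ p$ | $\mathit{not\ not}\ p$ | $\mathit{not}\ p$ |

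The first three forms are *objective* and the others *subjective*. A literal is *even* or *odd* according to the number of symbols $\neg$ in its word. A shadow has the same parity as its literal.

A program is *objective* if it has no subjective literals, and *normal* if $n=1$ in every rule. A rule with $n=0$ is a *constraint*. Classical negation is treated by new atoms and constraints, so it is not available in normal programs.

We write $Np$ for $\neg Mp$, so that $Mp$ is $\neg Np$. The expressions $Kp$ and $Np$ are *knowledge atoms*. Every subjective literal is a knowledge atom or the negation of one.

### 2.2 Semantics

To *evaluate* an occurrence of a body literal is to delete the occurrence if it is true, and to delete its rule if it is false. For an objective program $R$ and a set of atoms $A$, the reduct $R^A$ is obtained by evaluating in $A$ all literals containing $\mathit{not}$. The set $A$ is a *belief set* of $R$ if it is a minimal model of $R^A$. We write $ans(R)$ for the collection of belief sets, and call $R$ *consistent* if $ans(R)\ne\emptyset$.

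We say that $Kp$ *holds* in $A$ if $p\in A$, and that $Np$ holds in $A$ if $p\notin A$. For a collection $W$ of sets of atoms, $kn(W)$ is the set of knowledge atoms which hold in every member of $W$. We put $W|_U=\{A\cap U: A\in W\}$.

A *guess* is any set $\Phi$ of knowledge atoms. It makes its members true and all other knowledge atoms false. A *marking* is any set $\sigma$ of occurrences of subjective literals in the program.

**Definition 1 (World View).** The program $\Pi^{\Phi,\sigma}$ is obtained from $\Pi$ as follows. Each marked occurrence whose knowledge atom belongs to $\Phi$ is replaced by its shadow. All other subjective occurrences are evaluated by $\Phi$. We write $\Pi^\Phi$ for $\Pi^{\Phi,\emptyset}$. A non-empty collection $W$ is a *$\sigma$-world view* if $W=ans(\Pi^{kn(W),\sigma})$.

G91 marks nothing, G11 marks the unnegated knowledge atoms, and K15 marks everything. Our results on markings hold for all markings.

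Let $E$ be the set of knowledge atoms occurring in $\Pi$. An *S16 world view* is a K15 world view $W$ for which $kn(W)\cap E$ is inclusion-minimal among K15 world views. This is the formulation of Kahl, Leclerc and Son (2016).

**Definition 2 (Founded).** Consider a non-empty family of pairs $(Z,A)$ with $\emptyset\ne Z\subseteq A\in W$, and let $Y$ be the union of its sets $Z$. A rule *supports* $(Z,A)$ if

1. its body is true in $A$, subjective literals being evaluated by $kn(W)$,
2. its head meets $A$, and does so only within $Z$, and
3. its body contains no literal $p$ with $p\in Z$ and no literal $Kp$ with $p\in Y$.

The family is *unfounded* if no rule supports any of its pairs. $W$ is *founded* if it has no unfounded family.

By the Main Theorem of Cabalar, Fandinno and Fariñas del Cerro (2019), the *FAEEL world views* are the founded G91 world views, with $M$ read as $\neg K\,\mathit{not}$. Their definition does not require $Z\subseteq A$, but replacing $Z$ by $Z\cap A$ preserves unfoundedness.

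A *common world view* is a world view under all five semantics.

**Example 1.** Under G91, both $p\leftarrow Kp$ and $p\leftarrow Mp$ have the world views $\{\emptyset\}$ and $\{\{p\}\}$. Only $\{\emptyset\}$ is common for the first program, and only $\{\{p\}\}$ for the second.

**Example 2.** Let $\Pi$ consist of

$$a\leftarrow \mathit{not}\ b,\quad b\leftarrow \mathit{not}\ a,\quad p\leftarrow a,\quad q\leftarrow b,\quad p\leftarrow Kq,\quad q\leftarrow Kp .$$

The world view $\{\{a,p\},\{b,q\}\}$ is common. G91, G11 and K15 also accept $\{\{a,p,q\},\{b,p,q\}\}$.

**Example 3.** The first two rules of Example 2, together with $c\leftarrow \mathit{not}\ c,\neg Ka$, have the K15 world view $\{\{a\}\}$ and no G91 world view.

### 2.3 Firm World Views

For $\Delta\subseteq\Phi$, let $\Pi[\Phi,\Delta,\sigma]$ be obtained by evaluating the marked occurrences by $\Phi\setminus\Delta$ and the other subjective occurrences by $\Phi$. Thus the knowledge in $\Delta$ is withdrawn at the marked places.

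**Lemma 1.** *Let $A\in ans(\Pi^{\Phi,\sigma})$, and let $\Delta$ be the set of members of $\Phi$ which fail in $A$. Then $A\in ans(\Pi[\Phi,\Delta,\sigma])$. In particular, if all of $\Phi$ holds in $A$, then $A\in ans(\Pi^\Phi)$.*

*Proof.* The program $R'=\Pi[\Phi,\Delta,\sigma]$ results from $R=\Pi^{\Phi,\sigma}$ by evaluating the shadows in $A$. So $A$ is a model of $R'^A$. A rule of $R^A$ whose body lies in $A$ has a counterpart in $R'^A$ with the same head and a subset of its body. Hence every model $B\subseteq A$ of $R'^A$ is a model of $R^A$, and $B=A$. ∎

The following condition adapts the grounded fixpoints of Bogaerts, Vennekens and Denecker (2015).

**Definition 3 (Firm).** A G91 world view $W$, with $\Phi=kn(W)$, is *firm* if it is founded and, for every non-empty $\Delta\subseteq\Phi$ and every marking $\sigma$, some member of $\Delta$ holds in all belief sets of $\Pi[\Phi,\Delta,\sigma]$.

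**Lemma 2.** *A firm world view is a $\sigma$-world view for every $\sigma$, and is a common world view.*

*Proof.* Let $A\in ans(\Pi^{\Phi,\sigma})$. Firmness forces the set $\Delta$ of Lemma 1 to be empty, so $A\in W$.

Conversely, let $A\in W$. Each shadow in $\Pi^{\Phi,\sigma}$ has the same value in $A$ as its literal has under $\Phi$. So $A$ is a model of $(\Pi^{\Phi,\sigma})^A$. Suppose $B\subsetneq A$ is another model. Foundedness, applied to the single pair $(A\setminus B,A)$, provides a supporting rule. Its counterpart in $(\Pi^{\Phi,\sigma})^A$ has its body in $B$ and its head disjoint from $B$, a contradiction.

Only S16 remains. Suppose $W'$ is a K15 world view such that $\Phi'=kn(W')$ satisfies $\Phi'\cap E\subsetneq\Phi\cap E$. Put $\Delta=(\Phi\cap E)\setminus\Phi'$ and mark everything. Then $\Pi[\Phi,\Delta,\sigma]=\Pi^{\Phi'}$, whose belief sets include all members of $W'$ by Lemma 1. By firmness, some member of $\Delta$ lies in $\Phi'$, a contradiction. ∎

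## 3 Splitting Sequences

In this section we carry Watson's method over to transfinite sequences of splitting sets and to arbitrary markings.

**Definition 4 (Layering).** A *layering* assigns an ordinal *level* to each atom, so that the head atoms of a rule have a common level and its body atoms have at most that level. The level of a rule is that of its head. The level of a constraint is the greatest level of its atoms, or $0$ if it has none.

The *layer* $\Pi_\alpha$ consists of the rules of level $\alpha$. We write $V_\alpha$ for the atoms of level $\alpha$ and $U_\alpha$ for those of smaller level. The union $\Pi_{<\alpha}$ of the earlier layers is regarded as a program over $U_\alpha$. A literal in $\Pi_\alpha$ is *internal* if its atom is in $V_\alpha$, and *external* otherwise. The parts of a guess $\Phi$ over $V_\alpha$ and $U_\alpha$ are $\Phi_\alpha$ and $\Phi_{<\alpha}$.

For objective $R$, let $R_\alpha(A)$ be $R_\alpha$ with its external literals evaluated in $A$. The splitting sequence theorem of Lifschitz and Turner (1994) states that

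$$A\in ans(R)\iff A\cap V_\alpha\in ans(R_\alpha(A))\text{ for all }\alpha. \tag{1}$$

This remains true for our syntax. Being a model is checked layer by layer. A smaller model of $R^A$ gives a smaller model of the reduct of $R_\alpha(A)$ at the first level where it differs from $A$. Conversely, a smaller model $B$ of that reduct gives the smaller model $(A\setminus V_\alpha)\cup B$ of $R^A$.

**Definition 5 (Safe).** The layer $\Pi_\alpha$ is *safe* if, for all $\Phi$ and $\sigma$, every belief set of $\Pi_{<\alpha}^{\Phi,\sigma}$ is the restriction to $U_\alpha$ of a belief set of $\Pi_{<\alpha+1}^{\Phi,\sigma}$.

This is Watson's notion, strengthened so as to serve every reduct. Safety can fail through negation alone. The rule $d\leftarrow b,\mathit{not}\ d$ is not safe over the bottom $\{a\ \mathit{or}\ b\leftarrow,\ \ c\leftarrow Mb\}$. This program has no contrary heads and is therefore *guarded* in Watson's sense. His remark that guarded programs are safe thus needs a further hypothesis, such as a restriction on odd cycles.

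Fix $\Phi$ and $\sigma$, and put $X_\alpha^\sigma=ans(\Pi_{<\alpha}^{\Phi,\sigma})$. For $A\in X_\alpha^\sigma$, the *fiber* $R_A$ is $\Pi_\alpha$ with its external subjective literals evaluated by $\Phi$ and its external objective literals evaluated in $A$. These two steps are Watson's restricted reduct and partial evaluation. Fibers inherit markings from $\Pi$. We denote the family of fibers by $\mathcal F_\alpha^\sigma$. It depends on $\Phi$ only through $\Phi_{<\alpha}$.

**Definition 6 (Solution).** Let $(R_A)$ be a non-empty family of fibers over $V=V_\alpha$. A guess $\Psi$ over $V$ is a *$\sigma$-solution* if every $R_A^{\Psi,\sigma}$ is consistent and, over $V$,

$$\Psi=kn\Big(\bigcup_A ans(R_A^{\Psi,\sigma})\Big).$$

An $\emptyset$-solution is *firm* if:

- **(F1)** for every non-empty $\Delta\subseteq\Psi$ and every $\sigma$, some member of $\Delta$ holds in all belief sets of all the programs $R_A[\Psi,\Delta,\sigma]$;
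- **(F2)** there is no unfounded family of triples $(Z,A,B)$ with $\emptyset\neq Z\subseteq B\in ans(R_A^\Psi)$.

In (F2), a triple is supported if a rule of $R_A$ supports $(Z,B)$. Subjective literals are evaluated by $\Psi$, and $Y$ is the union of the sets $Z$ over the whole family.

For $\sigma=\emptyset$, the displayed union is Watson's multi-view.

**Theorem 1.** *Let $\Pi$ be a layered program, $\Phi$ a guess, $\sigma$ a marking, and $W=ans(\Pi^{\Phi,\sigma})$.*

1. *If each $\Phi_\alpha$ is a $\sigma$-solution of $\mathcal F_\alpha^\sigma$, then $W$ is a $\sigma$-world view, $kn(W)=\Phi$, and $W|_{U_\alpha}=X^\sigma_\alpha$ for all $\alpha$.*
2. *If moreover $\sigma=\emptyset$ and all these solutions are firm, then $W$ is firm.*
3. *Suppose $W\neq\emptyset$, $kn(W)=\Phi$, and all layers of level at least $\alpha$ are safe. Then $W|_{U_\alpha}=X_\alpha^\sigma$, and $\Phi_\alpha$ is a $\sigma$-solution of $\mathcal F_\alpha^\sigma$.*

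*Proof.* Suppose all of $\Phi_{<\alpha}$ holds in $A\in X_\alpha^\sigma$. Then the external shadows have the same values in $A$ as their literals have under $\Phi$. By (1), the extensions of $A$ in $X^\sigma_{\alpha+1}$ are exactly the sets

$$A\cup B,\qquad B\in ans(R_A^{\Phi_\alpha,\sigma}). \tag{2}$$

1. By induction on $\alpha$, using (1) and (2), all of $\Phi_{<\alpha}$ holds in every member of $X_\alpha^\sigma$. Each such member extends to a member of $W$: use (2) at successor stages and take unions at limits. Since $X^\sigma_0=\{\emptyset\}$, the collection $W$ is non-empty. Also $W|_{V_\alpha}$ is the union in Definition 6, so $kn(W)=\Phi$.

2. Given a non-empty $\Delta\subseteq\Phi$ and a marking $\tau$, let $\alpha$ be least with $\Delta_\alpha\neq\emptyset$. Nothing over $U_\alpha$ is withdrawn. By (1), the $V_\alpha$-part of any belief set of $\Pi[\Phi,\Delta,\tau]$ is a belief set of some $R_A[\Phi_\alpha,\Delta_\alpha,\tau]$, and (F1) applies.

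   Given an unfounded family for $W$, let $\alpha$ be least with $Y\cap V_\alpha\ne\emptyset$. Consider the triples $(Z\cap V_\alpha,\,A\cap U_\alpha,\,A\cap V_\alpha)$ with non-empty first entry. As $Y\cap U_\alpha=\emptyset$, a rule supporting one of them would come from a rule supporting $(Z,A)$. So these triples violate (F2).

3. By safety and (1), every member of $X^\sigma_\alpha$ or $X^\sigma_{\alpha+1}$ extends to a member of $W$. Thus $W|_{U_\alpha}=X_\alpha^\sigma$, and (2) applies. It shows that each $R_A^{\Phi_\alpha,\sigma}$ is consistent and that their belief sets together form $W|_{V_\alpha}$. ∎

## 4 Splitting and Signings

We now look for layers which always have firm solutions.

**Definition 7 (Flat, Positive, Signed).** A layer over $V$ is

- *flat* if it has no internal subjective literal;
- *positive* if each internal body literal has the form $p$ or $Kp$;
- *signed* if it is normal and $V$ can be partitioned into two sides, $P$ and $Q$, so that an internal body literal is even exactly when its atom is on the same side as the head.

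The strata of Watson's stratified programs are flat. Example 2 is not signed as a whole, but it has two signed layers, over $\{a,b\}$ and $\{p,q\}$.

We will use one fact about the least fixed point $S$ of a monotone operator $f$ on sets:

$$\emptyset\ne\Delta\subseteq S\quad\Longrightarrow\quad f(S\setminus\Delta)\cap\Delta\ne\emptyset. \tag{3}$$

Otherwise $f(S\setminus\Delta)\subseteq S\setminus\Delta$, contrary to the Knaster–Tarski theorem.

**Lemma 3.** *Let $(R_A)$ be a non-empty family of fibers of a flat or positive layer. If every $R_A^\Psi$ is consistent, for every $\Psi$, then there is a firm solution. In the flat case it is the only $\sigma$-solution, for every $\sigma$.*

*Proof.* In the flat case the fibers are objective. The only solution is $kn(\bigcup_A ans(R_A))$, and (F1) is immediate. For a triple $(Z,A,B)$ of an unfounded family, $B\setminus Z$ would be a model of $R_A^B$. This proves (F2).

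In the positive case, for a set $S$ of knowledge atoms of the form $Kp$, put

$$f(S)=\{Kp : p\text{ lies in every model of every }R_A^S\}.$$

Since heads are finite, the intersection of a chain of models is a model. So every model contains a minimal one, and "model" may be replaced by "belief set" in this definition. The operator $f$ is monotone. Let $S$ be its least fixed point, and let $\Psi=kn(\bigcup_A ans(R_A^S))$. The $K$-atoms of $\Psi$ are those in $S$, so $\Psi$ is a solution.

For (F1), if $\Delta\cap S=\emptyset$, then the withdrawal changes nothing. Otherwise $R_A[\Psi,\Delta,\sigma]\supseteq R_A^{S\setminus\Delta}$, and (3) applies to $\Delta\cap S$.

For (F2), take an unfounded family and put $\Delta=\{Kp\in S:p\in Y\}$. For each triple, $B\setminus Z$ is a model of $R_A^{S\setminus\Delta}$, since a violated rule would support the triple. If $\Delta=\emptyset$, this contradicts the minimality of $B$. Otherwise it shows that $f(S\setminus\Delta)$ misses $\Delta$, contrary to (3). ∎

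For the next two lemmas, fix a signed layer. A *$P$-rule* is a rule with head in $P$, and similarly for $Q$. The subsets of $V$ form a complete lattice under

$$B\sqsubseteq C\iff B\cap P\subseteq C\ \text{ and }\ C\cap Q\subseteq B .$$

For an objective program $R$ signed by $P$ and $Q$, let $\gamma_R(B)$ be the least model of $R^B$. Every rule of $R^B$ lies within one side. Raising $B$ adds $P$-rules to $R^B$ and removes $Q$-rules. Hence $\gamma_R$ is monotone. Its fixed points are the belief sets of $R$, so there is a $\sqsubseteq$-least belief set, $lo(R)$. Such extreme belief sets are familiar from the theory of signed programs (Turner 1994). Since shadows preserve parity, *every signed layer is safe*.

Write $R\le R'$ if $R'$ arises from $R$ by adding $P$-rules and removing $Q$-rules. Then $\gamma_R\sqsubseteq\gamma_{R'}$ pointwise, so $lo(R)\sqsubseteq lo(R')$.

Divide the knowledge atoms over $V$ into

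$$L=\{Kp:p\in P\}\cup\{Nq:q\in Q\},\qquad H=\{Kq:q\in Q\}\cup\{Np:p\in P\}.$$

Members of $L$ remain true as we move up in $\sqsubseteq$, and members of $H$ as we move down. In particular, a member of $L$ holds in all belief sets of $R$ exactly when it holds in $lo(R)$. Inspection of the four subjective forms gives:

> $(*)$ In a $P$-rule, members of $L$ occur unnegated and members of $H$ negated. In a $Q$-rule the reverse holds.

Exchanging $P$ with $Q$ reverses $\sqsubseteq$ and exchanges $L$ with $H$. This is the symmetry used below.

Given a non-empty family of fibers and sets $S\subseteq L$, $T\subseteq H$, let $f(S,T)$ and $g(S,T)$ be the parts of $kn(\bigcup_A ans(R_A^{S\cup T}))$ in $L$ and $H$ respectively. By $(*)$, $f$ is monotone in $S$ and antitone in $T$. Symmetrically, $g$ is monotone in $T$ and antitone in $S$. Let $F(T)$ be the least fixed point of $f(\cdot,T)$, and $G(S)$ that of $g(S,\cdot)$. Call $S\cup T$ *balanced* if $S=F(T)$ and $T=G(S)$.

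**Lemma 4.** *Every non-empty family of fibers of a signed layer has a balanced guess, and every balanced guess is a firm solution.*

*Proof.* Both $F$ and $G$ are antitone. So $F\circ G$ has a fixed point $S$, and $S\cup G(S)$ is balanced. Now let $\Psi=S\cup T$ be any balanced guess. It is a solution because $f(S,T)=S$ and $g(S,T)=T$.

For (F1), we may assume by symmetry that $\Delta$ meets $S$. By $(*)$,

$$R_A^{(S\setminus\Delta)\cup T}\le R_A[\Psi,\Delta,\sigma].$$

So all of $f(S\setminus\Delta,T)$ holds in all belief sets of the programs on the right. By (3), this set meets $\Delta$.

For (F2), take an unfounded family. By symmetry we may assume that $Y$ meets $P$. Put $\Delta=\{Kp\in S:p\in Y\}$. For a triple $(Z,A,B)$, let $R'=R_A^{(S\setminus\Delta)\cup T}$. We claim that

$$\gamma_{R'}(B)\cap P\subseteq B\setminus Z. \tag{4}$$

Consider a $P$-rule of $R'^B$ with body in $B\setminus Z$. By $(*)$, it comes from a rule of $R_A$ whose body is true in $B$ under $\Psi$. Its head therefore lies in $B$. Each literal $Kp$ of that body is in $S\setminus\Delta$, so $p\notin Y$. Since the rule does not support the triple, its head is outside $Z$. This proves (4).

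If $\Delta=\emptyset$, then $\gamma_{R'}(B)=B$, and (4) says that no $Z$ meets $P$, a contradiction. Suppose $\Delta\neq\emptyset$. From $R'\le R_A^\Psi$ we get $lo(R')\sqsubseteq B$, and applying $\gamma_{R'}$ gives $lo(R')\sqsubseteq\gamma_{R'}(B)$. By (4), $lo(R')$ misses $Z\cap P$. As this holds for every triple, $f(S\setminus\Delta,T)$ misses $\Delta$, contrary to (3). ∎

Next we ask when there are no other solutions.

**Definition 8 (Self-Supporting).** The *dependency graph* of a normal program has, for each rule and each literal in its body, an edge from the head to the atom of that literal. The edge carries the word and parity of the literal. The word of a walk is the concatenation of the words of its edges. An infinite walk is *self-supporting* if its word contains infinitely many symbols $K$, with an even number of symbols $\neg$ between any two consecutive ones.

Both loops of Example 1 give self-supporting walks. The cycle $p\leftarrow\neg Mq,\ q\leftarrow\neg Mp$ has the word $K\neg K\neg$ and does not.

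Within a signed layer, read the word of a walk while moving a marker between $P$ and $Q$. The marker starts on the side of the first atom and changes sides at each $\neg$. At every atom of the walk it is on the side of that atom. By $(*)$, it is on $P$ at a symbol $K$ exactly when the corresponding knowledge atom lies in $L$. Hence:

> $(**)$ A walk within a signed layer is self-supporting exactly when it has infinitely many subjective steps, and their knowledge atoms all lie in $L$ or all lie in $H$.

**Lemma 5.** *In a signed layer which contains no self-supporting walk, every $\sigma$-solution is balanced.*

*Proof.* Let $\Psi=S\cup T$ be a $\sigma$-solution. By Lemma 1, $ans(R_A^{\Psi,\sigma})\subseteq ans(R_A^\Psi)$ for every $A$. So $f(S,T)\subseteq S$, and $S_0=F(T)$ is a subset of $S$. By symmetry it suffices to refute $S_0\ne S$.

For $\kappa\in L$, let $D(\kappa)$ consist of the atom of $\kappa$ and the atoms reachable from it by internal objective edges. Say that $\kappa$ *calls* the members of $L$ which occur in rules with head in $D(\kappa)$. By $(**)$ there is no infinite chain of calls. Choose $\kappa\in S\setminus S_0$ which calls no member of $S\setminus S_0$, and put $D=D(\kappa)$. The guesses $\Psi$ and $S_0\cup T$ then agree on the rules with head in $D$.

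Since $\kappa\notin f(S_0,T)$, there is an $A$ such that $\kappa$ fails in $C=lo(R_0)$, where $R_0=R_A^{S_0\cup T}$. Put $R=R_A^{\Psi,\sigma}$ and $B=lo(R)$. All of $\Psi$ holds in $B$.

Let $B'$ agree with $B$ outside $D$, and with the $\sqsubseteq$-meet of $B$ and $C$ on $D$. Put $B''=\gamma_R(B')$. Then $B'\sqsubseteq B$ and $B''\sqsubseteq B$, so all of $T$ holds in both $B'$ and $B''$. We show that $B''\sqsubseteq C$ on $D$.

*The side $P$.* Take a rule of $R_A$ with head in $D\cap P$ which survives in $R^{B'}$. Its unnegated knowledge atoms belong to $\Psi$. Its negated knowledge atoms lie in $H$. None of them lies in $T$, since the literal would then be false under $\Psi$, and its shadow would be a $\mathit{not}$-literal false in $B'$. So the rule survives in $R_0$. Its own $\mathit{not}$-literals concern atoms of $D$ and are true in $B'$, hence also in $C$. Thus it survives in $R_0^C$, with a body contained in $D\cap P$ and in its body in $R^{B'}$. Induction on derivations gives $B''\cap D\cap P\subseteq C$.

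*The side $Q$.* Take a rule of $R_A$ with head in $D\cap Q$ which survives in $R_0^C$. Its subjective literals are true under $\Psi$. The negated ones are simply deleted in $R$. The unnegated ones lie in $T$, so their shadows are true in both $B'$ and $B''$. Its own $\mathit{not}$-literals are true in $C$, hence also in $B'$. Thus $B''$ is closed under the corresponding rule of $R_0^C$, whose body lies in $D\cap Q$. Induction on derivations gives $C\cap D\cap Q\subseteq B''$.

It follows that $\gamma_R(B')\sqsubseteq B'$. As $B$ is the least fixed point of $\gamma_R$, we have $B\sqsubseteq B'$, and so $B\sqsubseteq C$ on $D$. But $\kappa\in L$ holds in $B$ and its atom is in $D$. Hence $\kappa$ holds in $C$, a contradiction. ∎

**Theorem 2.** *Let $\Pi$ be a layered program of any cardinality. Suppose each layer is signed, or flat and safe, or positive and safe.*

1. *$\Pi$ has a firm, and hence common, world view.*
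2. *If each layer is either flat and safe, or signed and without self-supporting walks, then every $\sigma$-world view is firm. In particular, the five semantics have the same world views.*

*Proof.* 1. Choose firm solutions $\Phi_\alpha$ of $\mathcal F^\emptyset_\alpha$ by transfinite recursion. At stage $\alpha$ the family is non-empty, by Theorem 1(1) applied to $\Pi_{<\alpha}$. A firm solution exists by Lemma 4, or by safety and Lemma 3. Now apply Theorem 1(2) and Lemma 2.

2. Let $W$ be a $\sigma$-world view and $\Phi=kn(W)$. We show by induction that $\Phi_\alpha$ is a firm solution of $\mathcal F_\alpha^\emptyset$. By the induction hypothesis and Theorem 1, $X_\alpha^\emptyset$ is a firm world view of $\Pi_{<\alpha}$ with knowledge $\Phi_{<\alpha}$. Lemma 2 gives $X_\alpha^\emptyset=X_\alpha^\sigma$, so $\mathcal F_\alpha^\emptyset=\mathcal F_\alpha^\sigma$. By Theorem 1(3), $\Phi_\alpha$ is a $\sigma$-solution of this family. It is firm by Lemmas 3–5.

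Hence $ans(\Pi^\Phi)$ is a firm world view with knowledge $\Phi$, and it equals $W$ by Lemma 2. Finally, a world view under any of the five semantics is a $\sigma$-world view for some $\sigma$. ∎

## 5 Splitting and Order-Consistency

We now pass from layerings to conditions on the dependency graph.

**Definition 9 (Order-Consistent).** A *signed graph* is a directed graph whose edges are designated even or odd. Parallel edges are allowed. Write $p\prec q$ if there are both an even and an odd walk from $q$ to $p$. The graph is *order-consistent* if $\prec$ is well-founded. A normal program is order-consistent if its dependency graph is.

The relation $\prec$ is transitive, and it is irreflexive exactly when there is no odd cycle. So, if each vertex reaches only finitely many vertices, order-consistency is just the absence of odd cycles.

We say that a program $\Gamma$ is *placed over* a program $\Lambda$ if no head atom of $\Gamma$ occurs in $\Lambda$.

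**Theorem 3.** *Let a normal, order-consistent program $\Gamma$ be placed over a consistent objective program $\Lambda$. Then $\Lambda\cup\Gamma$ has a firm world view, and so a world view common to G91, G11, K15, S16 and FAEEL. If $\Gamma$ also has no self-supporting walk, the five semantics have the same world views.*

The base $\Lambda$ may be empty, and it may contain disjunction, constraints and odd cycles.

*Proof.* Let $V_0$ be the set of atoms of $\Lambda$. This layer is flat and safe. We split the rest as Lifschitz and Turner (1994) do for ordinary programs. Suppose $U_\alpha$ has been defined and is closed under the edges of $\Gamma$. Choose a $\prec$-minimal atom $q$ outside it, and let $V_\alpha$ consist of the atoms outside $U_\alpha$ which are reachable from $q$, including $q$. By minimality, each of these is reached by walks of only one parity. That parity is a signing of the layer. Continue until no atoms remain, and apply Theorem 2. ∎

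For infinite programs it is not enough to exclude odd cycles, even on graphs where this suffices for ordinary programs. The following example is related to the paradox of Yablo (1993).

**Example 4.** For $i=0,1,2,\dots$ take the rules

$$u_i\leftarrow v_i,\neg Mv_i,\qquad v_i\leftarrow \mathit{not}\ w_i,\qquad w_i\leftarrow \mathit{not}\ u_{i+1}.$$

In a G91 world view the body of the first rule is never true. So no belief set contains any $u_i$ or $v_i$, and every $\neg Mv_i$ is true. But then the set of all $u_i$ and $v_i$ is a belief set of the reduct. Hence there is no G91 world view.

On the other hand, every objective normal program on this signed graph is consistent. The graph is acyclic with finite out-degree, so compactness gives a supported model. There is no infinite path of even edges, so that model is a belief set.

The next theorem shows that, in the absence of odd cycles, every failure of order-consistency produces an example of this kind.

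**Theorem 4.** *For a signed graph $\mathcal G$ of any cardinality, the following are equivalent.*

1. *$\mathcal G$ is order-consistent.*
2. *Every normal program whose signed dependency graph is a subgraph of $\mathcal G$ has a common world view.*
3. *Every such program has a G91 world view.*

*For finite $\mathcal G$, any one of the five semantics may replace G91 in (3).*

*Proof.* Theorem 3 gives (1)⇒(2), and (2)⇒(3) is trivial. If $\mathcal G$ has an odd cycle, write one objective rule for each of its edges. This program has no belief set, and so no world view under any of the semantics. That settles the finite case.

It remains to treat the case in which all closed walks are even and there is a sequence $p_0\succ p_1\succ\cdots$.

*Finding a subgraph.* Let $C_i$ be the strongly connected component of $p_i$. Two walks with the same ends in one component have the same parity. So $C_i\neq C_{i+1}$, and $C_{i+1}$ does not reach $C_i$. It follows that a walk from $C_i$ to $C_{i+1}$ shares no vertex with a walk from $C_j$ to $C_{j+1}$ when $j\ge i+2$.

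Concatenate walks from each $p_i$ to $p_{i+1}$. Every vertex occurs finitely often. Erasing closed subwalks leaves an infinite simple path $\rho$, which still meets each $C_i$, say at $r_i$. Colour $\rho$ with $P$ and $Q$ so that exactly the odd edges change colour. If $\rho$ has only finitely many odd edges, choose the colouring whose tail is in $Q$.

Call a walk between vertices of $\rho$ *discordant* if its parity disagrees with the colours of its ends. There are walks of both parities from $r_i$ to $r_{i+1}$, so one is discordant. Cut it at its visits to $\rho$. Some piece, from $u_i$ to $v_i$, is discordant. The vertex $v_i$ lies strictly after $u_i$ on $\rho$, since otherwise there would be an odd closed walk. Erasing closed subwalks makes this piece a discordant simple path $\varepsilon_i$ with no interior vertex on $\rho$.

Both $\varepsilon_i$ and the segment of $\rho$ from $u_i$ to $v_i$ lie on walks from $C_i$ to $C_{i+1}$. Keep only the even indices, renumber, and start $\rho$ at $u_0$. The paths $\varepsilon_i$ are now disjoint, and $u_0,v_0,u_1,v_1,\dots$ are distinct and occur in this order on $\rho$. Colour the interior of $\varepsilon_i$ by following parities from $u_i$. Then the only edges which disagree with the colouring are the last edges $(w_i,v_i)$ of the paths $\varepsilon_i$.

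*Writing a program.* Say that $x$ is *on* in $A$ if either $x\in P\cap A$ or $x\in Q\setminus A$, and *off* otherwise. Let $\kappa_i$ be $Nv_i$ if $v_i\in P$, and $Kv_i$ if $v_i\in Q$. It says that $v_i$ is off in every belief set.

Give the edge $(w_i,v_i)$ the literal $\kappa_i$ if $w_i\in P$, and $\neg\kappa_i$ if $w_i\in Q$. In all four cases this literal has the parity of the edge. Give every other edge $(x,y)$ the literal $y$ if it is even, and $\mathit{not}\ y$ if it is odd. A vertex in $P$ heads one rule containing the literals of all its outgoing edges. A vertex in $Q$ heads one rule for each outgoing edge. Call this program $\Pi$.

Belief sets are supported models. Therefore, in any belief set of $\Pi^\Phi$,

$$u_i\text{ is on}\iff v_i\text{ is on and }\kappa_i\in\Phi,\qquad\quad v_i\text{ is on}\iff u_{i+1}\text{ is on}.$$

Suppose $W$ is a G91 world view and $\Phi=kn(W)$. The first equivalence shows that every $u_i$ is off throughout $W$. By the second, so is every $v_i$. Hence all $\kappa_i$ belong to $\Phi$.

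Now the set $P$, in which every vertex is on, is a supported model of $\Pi^\Phi$. By the choice of colouring, $\Pi^\Phi$ has no infinite chain of positive dependencies within $P$. So $P$ is a belief set, and $P\in W$. But $v_0$ is on in $P$, a contradiction. ∎

For agreement the words on the edges matter, as well as their parities. A *labelled graph* is a directed graph whose edges carry words from the table in Section 2.1.

**Theorem 5.** *For an order-consistent labelled graph $\mathcal G$ of any cardinality, the following are equivalent.*

1. *$\mathcal G$ has no self-supporting walk.*
2. *The five semantics coincide on every normal program whose labelled dependency graph is a subgraph of $\mathcal G$.*
3. *G91 and K15 coincide on every such program.*

*Proof.* By Theorem 3, only (3)⇒(1) needs proof. Split $\mathcal G$ into signed layers as in that theorem, and suppose it has a self-supporting walk. Levels do not increase along the walk, so a tail lies in one layer. By $(**)$ and symmetry, we may assume that all knowledge atoms on this tail are in $L$.

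If a subjective step lies on a closed subwalk of the tail, we obtain a simple cycle containing that step. Otherwise every vertex occurs finitely often, and erasing closed subwalks gives an infinite simple path which retains all the subjective steps. Let $\Pi$ have one rule for each edge of this cycle or path, and restrict $P$ and $Q$ to its atoms. Every atom leads, by finitely many objective edges, to the head of a rule with a subjective body.

The guess $\Phi=kn(\{P\})$ contains every knowledge atom occurring in $\Pi$. By $(*)$, in $\Pi^\Phi$ the subjective $P$-rules become facts and the subjective $Q$-rules disappear. Working backwards along the objective edges, we find that $P$ is the only belief set. So $\{P\}$ is a G91 world view.

In the K15 reduct $R$, every subjective literal is replaced by its shadow. The program $R^Q$ has no fact with head in $P$. Each $Q$-rule becomes a fact in $R^Q$, unless its original body was an atom of $Q$. Chains of rules of the latter kind are finite. So the least model of $R^Q$ is $Q$. Thus $Q\in ans(R)$, and $\{P\}$ is not a K15 world view. ∎

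For a finite order-consistent graph, the proof shows that a self-supporting walk exists exactly when the word of some cycle, read cyclically, reduces to a non-empty string of symbols $K$ on cancelling $\neg\neg$.

## 6 Computing World Views

For normal programs in general, deciding whether a G91 world view exists is $\Sigma_2^P$-complete (Truszczyński 2011). The construction of Section 4 needs no search through guesses.

**Theorem 6.** *Let $\Pi$ be a finite ground program with $e$ knowledge atoms, given with a layering as in Theorem 2. In polynomial time, with $O(e^3)$ consistency tests on objective programs of size $O(|\Pi|)$, one can compute a guess $\Phi$ such that $ans(\Pi^\Phi)$ is a common world view. In particular, this applies to the finite ground programs of Theorem 3.*

*Proof.* Treat the layers in order. Reducts depend only on the members of $E$, so all the operators may be restricted to $E$. To decide whether $\kappa$ holds in all belief sets of all fibers under $\Psi$, take $\Pi_{<\alpha+1}^{\Phi_{<\alpha}\cup\Psi}$, add a constraint saying that $\kappa$ fails, and test consistency. By (1) this is correct, and the fibers need not be listed.

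Let $e_\alpha$ be the number of members of $E$ over $V_\alpha$. One value of $f$ or $g$ costs at most $e_\alpha$ tests. A least fixed point needs at most $e_\alpha+1$ values. Iterating $F\circ G$ from $\emptyset$ takes at most $e_\alpha+1$ rounds. Flat and positive layers cost no more. Summing over the layers gives the bound. ∎

Watson asked about programs with infinitely many infinite world views. For these we use the following result, in which the bottom is unrestricted.

**Theorem 7.** *Let a normal, order-consistent program $\Gamma$ be placed over an arbitrary program $\Lambda$. Let $U$ contain all atoms of $\Lambda$ and no head atom of $\Gamma$. Under each of G91, G11, K15 and FAEEL, the world views of $\Lambda$ are exactly the restrictions to $U$ of the world views of $\Lambda\cup\Gamma$.*

*Proof.* Put $\Pi=\Lambda\cup\Gamma$. Take $V_0=U$ and split $\Gamma$ into signed layers. By Theorem 1(3), a $\sigma$-world view $W$ of $\Pi$ restricts to one of $\Lambda$. An unfounded family for $W|_U$ lifts to one for $W$, by extending its belief sets and keeping its sets $Z$. So restriction also preserves foundedness.

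Conversely, let $X$ be a $\sigma$-world view of $\Lambda$, and put $\Pi'=\Lambda^{kn(X),\sigma}\cup\Gamma$. By Theorem 3, $\Pi'$ has a firm world view $W$, and $W|_U=X$ by Theorem 1(3). Then $\Pi^{kn(W),\sigma}=\Pi'^{\,kn(W),\sigma}$. By Lemma 2, $W$ is a $\sigma$-world view of $\Pi$.

Finally, let $\sigma=\emptyset$, let $X$ be founded, and consider an unfounded family for $W$ and $\Pi$. If $Y$ meets $U$, the pairs $(Z\cap U,A\cap U)$ with $Z\cap U\ne\emptyset$ form an unfounded family for $X$. If not, the family is also unfounded for $\Pi'$. Both are impossible. ∎

This gives an epistemic counterpart of the finitary programs of Bonatti (2004).

**Corollary 1.** *Consider finite normal programs with variables and function symbols such that every variable of a rule occurs in its head, each ground atom reaches finitely many atoms, and the ground atoms on odd cycles form a given finite set. Under G91, G11, K15 and FAEEL, it is decidable whether a Boolean combination of ground subjective literals holds in some world view, or in all world views.*

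*Proof.* Compute the finite set $U$ of atoms reachable from the query and from the odd cycles. Let $\Lambda$ be the finite set of ground rules with head in $U$. The other ground rules have no odd cycle, so they form an order-consistent program placed over $\Lambda$. By Theorem 7, it suffices to inspect the world views of $\Lambda$. ∎

Such programs can have continuum many infinite world views. An example is $p(X)\leftarrow\neg Mq(X)$, $q(X)\leftarrow\neg Mp(X)$ over an infinite Herbrand universe.

Our hypotheses might seem restrictive, since odd cycles are the usual means of rejecting candidate solutions. However, the rejection can always be moved into a single query, by the usual method of guessing and checking.

**Proposition 1.** *For every finite ground program $\Pi$ there is a program $\Pi^*$ of linear size which satisfies all the hypotheses of Theorem 3, including the absence of self-supporting walks, and whose world views satisfying $\neg M\,bad$ correspond one-to-one to the G91 world views of $\Pi$.*

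*Proof.* All auxiliary atoms below are new. The base contains $idle\leftarrow\mathit{not\ not}\ idle$ and, for each $\kappa\in E$, the rule $g_\kappa\leftarrow\mathit{not\ not}\ g_\kappa$. It also contains each rule of $\Pi$, with $\kappa$ replaced by $g_\kappa$, with $\neg\kappa$ replaced by $\mathit{not}\ g_\kappa$, and with $\mathit{not}\ idle$ added to the body. The base has the belief set $\{idle\}$.

Let $s_\kappa$ be the shadow of $\neg\kappa$. Over the base place the following rules, for all $\kappa\in E$:

$$
\begin{array}{lll}
h_\kappa\leftarrow\neg Kh'_\kappa & h'_\kappa\leftarrow\neg Kh_\kappa & v_\kappa\leftarrow s_\kappa,\mathit{not}\ out\\
out\leftarrow idle & out\leftarrow g_\kappa,h'_\kappa & out\leftarrow h_\kappa,\mathit{not}\ g_\kappa\\
bad\leftarrow K\,out & bad\leftarrow h_\kappa,Mv_\kappa & bad\leftarrow h'_\kappa,\neg Mv_\kappa .
\end{array}
$$

The only cycles here have the word $\neg K\neg K$, so the hypotheses hold.

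In a G91 world view, exactly one of $h_\kappa$ and $h'_\kappa$ belongs to the belief sets. The rules for $out$, $v_\kappa$ and $bad$ form safe flat layers. So there is exactly one world view for each set $\Psi=\{\kappa: h_\kappa\text{ is chosen}\}\subseteq E$. Its belief sets without $out$, restricted to the atoms of $\Pi$, form $ans(\Pi^\Psi)$. The atom $bad$ is absent exactly when this collection is non-empty and $kn(ans(\Pi^\Psi))\cap E=\Psi$. Such sets $\Psi$ correspond one-to-one to the G91 world views of $\Pi$. ∎

## 7 Conclusion

We have used splitting by multi-views to show that five semantics of epistemic specifications share a world view on every normal, order-consistent program over a consistent objective base. No weaker condition on the signed graph guarantees even a G91 world view. Among order-consistent graphs, self-supporting walks are exactly what allows the semantics to differ. By Proposition 1, the class on which they agree can represent the G91 world views of every finite ground program.

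Some limits should be noted. We have not treated the semantics of Fariñas del Cerro, Herzig and Su (2015). For infinite graphs, the necessity of order-consistency is proved for G91, and hence for FAEEL, but not for the other three semantics individually. Theorem 7 and its corollary make no claim about S16, whose minimality condition compares world views across all layers.
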